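\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\eqdef}{\stackrel{\text{def}}{=}}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{Sinkhorn Algorithm as Stochastic Mirror Descent:\\
A Proof Without Optimality Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Mishchenko's theorem that an entropic mirror step on the Kullback-Leibler penalty of a zero-one constraint is a Bregman projection, and that Sinkhorn algorithm is a form of stochastic mirror descent. The proof never solves the projection problem. A mirror step does not change the projection of the iterate, and a step of length one satisfies the constraint, so the new iterate is the projection of the old one. The only inequality needed is positivity of Kullback-Leibler divergence. Existence, uniqueness and idempotence of the projection come out of the same line.
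\end{abstract}

\section{Introduction}
Given a cost matrix $M\in\R^{N\times N}$, positive probability vectors $p,q\in\R^N$ and $\gamma>0$, entropic optimal transport~\cite{cuturi} is the problem
\begin{align*}
  \min_{X\ge 0}\ \ip{M}{X}+\gamma\sum_{r,s=1}^N X_{rs}\log X_{rs}
  \qquad\text{s.t.}\quad X\one=p,\quad X^\top\one=q,
\end{align*}
where $\one$ is the all-ones vector. Its usual solver is Sinkhorn algorithm~\cite{sinkhorn}, which can be read as a sequence of Bregman projections~\cite{bregman,csiszar,benamou}. Mishchenko~\cite[Theorem~1]{mishchenko} showed that these projections are mirror steps on a penalty function, which makes the algorithm an instance of stochastic mirror descent. Other mirror descent interpretations followed in~\cite{leger,mensch,aubin}. The mirror step in question is known in tomography as MART~\cite{gordon}. Its relation to Bregman's method is discussed in~\cite[Chapter~6]{censor}, and its simultaneous version was treated as mirror descent in~\cite{petra}.

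The proof in~\cite{mishchenko} computes the projection and then compares it with the mirror step. The computation starts from the variational inequality at the minimizer, extracts a multiplier by an orthogonality argument, inverts the mirror map by convex conjugation, and solves an equation for the multiplier. It also presupposes that the minimizer exists and has positive entries. One can instead find the projection by Lagrange multipliers~\cite[Appendix~B.1]{paty} or by subdifferential calculus~\cite[Proposition~2.3]{gower}. A more elementary route splits the divergence into a marginal and a conditional part by the chain rule for relative entropy, see~\cite[Lemma~10.1]{byrne} and~\cite[Section~4.7]{generalcost}.

Our proof uses none of these tools. It rests on the observation that the points before and after a mirror step have the same projection. This invariance is known: Kostic and Salzo~\cite[Fact~2.6(i)]{kostic} deduce it from the Karush-Kuhn-Tucker conditions. We go in the opposite direction, obtaining the invariance by subtracting two divergences and then reading the projection off it. The subtraction is classical too. It underlies the three-point identity~\cite{chen} and Csisz\'ar's Pythagorean identity for proportional fitting~\cite{csiszar}, which is the earlier argument closest to ours. Relative to that argument the saving is small: the mirror step supplies the candidate point, and the difference of the divergences need not be identified as a third divergence. What we contribute is the reduction of the whole theorem to this subtraction, with no auxiliary lemma.

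\subsection{Mirror descent}
Logarithms, exponentials and inequalities are applied to vectors and matrices entrywise, and $0\log0=0$. We work with the mirror map $\omega(x)=\sum_{j=1}^d x_j(\log x_j-1)$, for which $\nabla\omega(x)=\log x$. A mirror step~\cite{nemirovsky,beck} on a function $f$ with stepsize $\eta$ sends $x>0$ to the unique $y>0$ such that
\begin{align*}
  \nabla\omega(y)=\nabla\omega(x)-\eta\nabla f(x).
\end{align*}
If the objective is a finite sum, incremental mirror descent takes such steps on the summands in cyclic order. Stochastic mirror descent draws the summands independently, each with a fixed positive probability.

\subsection{Bregman projections}
For $z\ge0$ and $y>0$, the Bregman divergence of $\omega$ is
\begin{align}
  D_\omega(z,y)=\KL(z\|y)\eqdef\sum_{j=1}^d\Bigl(z_j\log\frac{z_j}{y_j}-z_j+y_j\Bigr). \label{eq:kl}
\end{align}
As a function of $z_j$, the $j$-th term has derivative $\log(z_j/y_j)$, so it strictly decreases to the value $0$ at $z_j=y_j$ and strictly increases afterwards. Hence
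\begin{align}
  D_\omega(z,y)\ge0,\quad\text{with equality exactly when } z=y. \label{eq:pos}
\end{align}
The Bregman projection $\Pi^\omega_C(x)$ of $x>0$ onto a set $C$ of non-negative vectors is the minimizer of $D_\omega(\cdot,x)$ over $C$. We do not assume in advance that it exists or is unique.

\subsection{Sinkhorn algorithm}
Sinkhorn algorithm starts at $X^0=\exp(-M/\gamma)$ and alternates between normalizing the rows and normalizing the columns,
\begin{align}
  X_{rs}\leftarrow X_{rs}\,\frac{p_r}{(X\one)_r},
  \qquad\qquad
  X_{rs}\leftarrow X_{rs}\,\frac{q_s}{(X^\top\one)_s}. \label{eq:sinkhorn}
\end{align}
Either normalization may come first.

\section{Our results}
Following~\cite{mishchenko}, we attach to a linear constraint $\ip{a_i}{x}=b_i$ the penalty and the set
\begin{align*}
  f_i(x)\eqdef\ip{a_i}{x}\log\frac{\ip{a_i}{x}}{b_i}-\ip{a_i}{x}+b_i,
  \qquad
  C_i\eqdef\{z\ge0:\ip{a_i}{z}=b_i\}.
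\end{align*}
For optimal transport, the penalties are grouped, as in~\cite{mishchenko}, into two summands,
\begin{align*}
  F_1(X)\eqdef\KL(X\one\|p),\qquad F_2(X)\eqdef\KL(X^\top\one\|q).
\end{align*}
In the statement below, the conditions $x>0$, $a_i\ne0$ and $b_i>0$ are exactly what makes $\nabla\omega(x)$ and $\nabla f_i(x)$ well defined for a zero-one vector $a_i$.

\begin{theorem}[Mishchenko~\cite{mishchenko}]\label{th:main}
For any $a_i\in\R^d$ we have $\nabla f_i(x)=a_i\log\frac{\ip{a_i}{x}}{b_i}$ wherever the ratio is positive. If $a_i\in\{0,1\}^d\setminus\{0\}$ and $b_i>0$, then every $x>0$ has a unique projection onto $C_i$,
\begin{align*}
  \boxed{\ \nabla\omega(y)=\nabla\omega(x)-\nabla f_i(x)
  \quad\Longleftrightarrow\quad y=\Pi^\omega_{C_i}(x),\ }
\end{align*}
and $\Pi^\omega_{C_i}(\Pi^\omega_{C_i}(x))=\Pi^\omega_{C_i}(x)$.

Sinkhorn algorithm is stochastic mirror descent on $F_1+F_2$ with $\eta=1$, started at $X^0$. Namely, a draw that repeats the previous one leaves the iterate unchanged, and almost surely the remaining steps form the entire Sinkhorn sequence.
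\end{theorem}

\begin{proof}
We omit the index $i$. The derivative of $t\log\frac tb-t+b$ is $\log\frac tb$, which gives the gradient. So the mirror step is the point $y>0$ with
\begin{align*}
  \log y-\log x=a\log\frac{b}{\ip{a}{x}}.
\end{align*}
It multiplies every coordinate counted by $a$ by $b/\ip{a}{x}$, and therefore $y\in C$. By~\eqref{eq:kl},
\begin{align}
  D_\omega(z,x)-D_\omega(z,y)=\ip{\log y-\log x}{z}+\ip{\one}{x-y}. \label{eq:diff}
\end{align}
The right-hand side depends on $z$ only through $\ip{a}{z}$, so it is constant on $C$. Thus $D_\omega(\cdot,x)$ and $D_\omega(\cdot,y)$ have the same minimizers over $C$, and by~\eqref{eq:pos} the only minimizer of the latter is $y$. In other words,
\begin{align*}
  \Pi^\omega_C(x)=\Pi^\omega_C(y)=y,
\end{align*}
which proves all the claims about the projection.

Likewise, $\partial F_1/\partial X_{rs}=\log\frac{(X\one)_r}{p_r}$, so a unit mirror step on $F_1$ is the row normalization in~\eqref{eq:sinkhorn}, and by symmetry a unit step on $F_2$ is the column normalization. Repeating a normalization changes nothing, and once repeats are deleted the two indices alternate. Almost surely they do so forever, since each is drawn infinitely often.
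\end{proof}

We add three comments, none of which is needed for the proof above.
\begin{enumerate}
\item The last paragraph of the proof does not mention projections. The identification of Sinkhorn algorithm with incremental or stochastic mirror descent thus uses no inequality at all.

\item Blocks of constraints are handled in the same way. Let $a_i$, $i\in I$, be nonzero zero-one vectors with disjoint supports, and let $b_i>0$. A unit step on $\sum_{i\in I}f_i$ multiplies the coordinates in the support of $a_i$ by $b_i/\ip{a_i}{x}$, so it lands in $C=\bigcap_{i\in I}C_i$. As $\log y-\log x$ is a linear combination of these $a_i$, the difference~\eqref{eq:diff} is constant on $C$, and again $\Pi^\omega_C(x)=\Pi^\omega_C(y)=y$. In particular, each update in~\eqref{eq:sinkhorn} is a Bregman projection.

\item The zero-one assumption serves only to show $y\in C$, and it cannot be dropped. Let $b>0$, let $a\in\R^d$ have a positive entry, and suppose that the unit step lands in $C$ for all $x$ in the open cone $U=\{x>0:\ip{a}{x}>0\}$. When $\ip{a}{x}=b/2$, this says that $\sum_j a_j(2^{a_j}-2)x_j=0$. By scaling, this linear form vanishes on all of $U$. Its coefficients are then zero, so $a\in\{0,1\}^d$.
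\end{enumerate}

\subsection{Other methods}
The invariance half of the proof holds for any matrix $A$ with rows $a_i$ and for any stepsizes. Consider positive iterates $x^k$ produced by mirror steps on sums of the $f_i$, chosen in any order. This covers the full-gradient method called Pinkhorn in~\cite{mishchenko}. Each $\log x^k-\log x^0$ lies in the range of $A^\top$. If the iterates converge to some $x^*>0$ in $C=\{z\ge0:Az=b\}$, then $\log x^*-\log x^0$ lies in that range too. So~\eqref{eq:diff} with $x=x^0$ and $y=x^*$ is constant on $C$, and
\begin{align*}
  \Pi^\omega_C(x^0)=\Pi^\omega_C(x^*)=x^*.
\end{align*}
This recovers the known description of the limit of iterative scaling~\cite{darroch,csiszar} and of mirror descent~\cite{gunasekar}. Convergence itself is assumed here, and it is not part of Theorem~\ref{th:main}. The equivalence in the theorem is the case in which the constraint is reached in a single step.

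\begin{thebibliography}{99}

\bibitem{aubin}
P.-C. Aubin-Frankowski, A.~Korba, and F.~L\'eger.
Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{beck}
A.~Beck and M.~Teboulle.
Mirror descent and nonlinear projected subgradient methods for convex optimization.
\emph{Operations Research Letters}, 31(3):167--175, 2003.

\bibitem{benamou}
J.-D. Benamou, G.~Carlier, M.~Cuturi, L.~Nenna, and G.~Peyr\'e.
Iterative Bregman projections for regularized transportation problems.
\emph{SIAM Journal on Scientific Computing}, 37(2):A1111--A1138, 2015.

\bibitem{bregman}
L.~M. Bregman.
The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming.
\emph{USSR Computational Mathematics and Mathematical Physics}, 7(3):200--217, 1967.

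\bibitem{byrne}
C.~L. Byrne and J.~S. Lee.
Alternating minimization, proximal minimization and optimization transfer are equivalent.
arXiv:1512.03034, 2015.

\bibitem{censor}
Y.~Censor and S.~A. Zenios.
\emph{Parallel Optimization: Theory, Algorithms, and Applications}.
Oxford University Press, 1997. Also arXiv:2609.24505.

\bibitem{chen}
G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
\emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{The Annals of Probability}, 3(1):146--158, 1975.

\bibitem{cuturi}
M.~Cuturi.
Sinkhorn distances: Lightspeed computation of optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{darroch}
J.~N. Darroch and D.~Ratcliff.
Generalized iterative scaling for log-linear models.
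\emph{The Annals of Mathematical Statistics}, 43(5):1470--1480, 1972.

\bibitem{gordon}
R.~Gordon, R.~Bender, and G.~T. Herman.
Algebraic reconstruction techniques (ART) for three-dimensional electron microscopy and X-ray photography.
\emph{Journal of Theoretical Biology}, 29(3):471--481, 1970.

\bibitem{gower}
R.~Gower, D.~A. Lorenz, and M.~Winkler.
A Bregman-Kaczmarz method for nonlinear systems of equations.
arXiv:2303.08549, 2023.

\bibitem{gunasekar}
S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro.
Characterizing implicit bias in terms of optimization geometry.
In \emph{International Conference on Machine Learning}, 2018.

\bibitem{kostic}
V.~Kostic and S.~Salzo.
The method of Bregman projections in deterministic and stochastic convex feasibility problems.
arXiv:2101.01704, 2021.

\bibitem{leger}
F.~L\'eger.
A gradient descent perspective on Sinkhorn.
arXiv:2002.03758, 2020.

\bibitem{generalcost}
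F.~L\'eger and P.-C. Aubin-Frankowski.
Gradient descent with a general cost.
arXiv:2305.04917, 2023.

\bibitem{mensch}
A.~Mensch and G.~Peyr\'e.
Online Sinkhorn: Optimal transport distances from sample streams.
arXiv:2003.01415, 2020.

\bibitem{mishchenko}
K.~Mishchenko.
Sinkhorn algorithm as a special case of stochastic mirror descent.
arXiv:1909.06918, 2019.

\bibitem{nemirovsky}
A.~S. Nemirovsky and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem{paty}
F.-P. Paty, P.~Chon\'e, and F.~Kramarz.
Algorithms for weak optimal transport with an application to economics.
arXiv:2205.09825, 2022.

\bibitem{petra}
S.~Petra, C.~Schn\"orr, F.~Becker, and F.~Lenzen.
B-SMART: Bregman-based first-order algorithms for non-negative compressed sensing problems.
In \emph{Scale Space and Variational Methods in Computer Vision}, 2013.

\bibitem{sinkhorn}
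R.~Sinkhorn.
Diagonal equivalence to matrices with prescribed row and column sums.
\emph{The American Mathematical Monthly}, 74(4):402--405, 1967.

\end{thebibliography}
\end{document}
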